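# Meeting a Cycle Service Level Target Exactly with the Precision of Bootstrapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Order-up-to levels are often set by resampling a history of $n$ single-period demands to estimate the distribution of demand over a lead time of $m$ periods. Resampling without replacement makes this estimate unbiased, but the resulting Cycle Service Level can still miss its target $\tau$. For i.i.d. demand, fixed $m\ge2$ and $0.8<\tau<1$, we show that the worst-case shortfall is asymptotic to $m(m\tau-\tau^{1-1/m})/n$. The worst case with replacement is strictly larger.

We then determine how far this can be improved. We construct a randomized rule whose service level is exactly $\tau$ for every continuous or integer-valued i.i.d. demand, provided the history contains at least $\max\{\tau/(1-\tau),(1-\tau)/\tau\}$ complete lead times. For continuous demand, we prove a lower bound on the variance of the realized service level of every exact rule. The new rule attains this bound as $m/n\to0$, uniformly over distributions and lead times. To first order, the bound equals the variance of the without-replacement estimate of the distribution function. The gain over non-overlapping blocks is asymptotic, and our construction needs very long histories to deliver it.

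**Keywords:** *Bootstrapping, lead-time demand, cycle service level, conformal prediction, inventory*

## 1 Introduction

This paper asks whether an inventory rule can meet its service target exactly, without knowledge of the demand distribution, while using the data as efficiently as bootstrapping. We first explain the question, then review earlier work and list the results.

### 1.1 Background

The Cycle Service Level (CSL) is the probability that lead-time demand does not exceed the order-up-to level (OUTL). When the OUTL is estimated, the service it delivers varies from one demand history to another. A good rule should be on target on average, and should vary as little as possible.

The two standard distribution-free approaches each meet one of these requirements. A randomized order statistic of non-overlapping block totals is exactly on target, but ignores how demand is spread within the blocks. Bootstrapping uses that information and is more precise, but it can miss the target. It is natural to suspect that exactness must be paid for with precision. We show that, to first order, it need not be.

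### 1.2 Literature Review

Resampling of single periods was proposed for inventory control by Fricker and Goodhart (2000) and developed by Willemain et al. (2004). Boylan and Babai (2022) derived the bias and variance of the resulting estimates of the cumulative distribution function (CDF). They showed that resampling without replacement is unbiased, and that the largest bias with replacement is $1/(4n)$ when $m=2$. In their empirical study, both methods fell short of the 95% and 99% targets. Their theory concerns the CDF at a fixed point and does not cover the achieved CSL.

In statistical terms, an OUTL is a prediction limit for a sum. Bootstrap calibration improves the coverage of prediction limits asymptotically (Beran (1990)). Finite-sample guarantees go back to Wilks (1941) and are now studied as conformal prediction (Vovk et al. (2005)).

Lee et al. (2024) discuss the block method and give a rank-based alternative whose coverage is at least the target. Dobriban and Yu (2023) obtain exact randomized prediction sets under general symmetries. Applied to all permutations of the periods, their method gives a set of future demand vectors. Membership depends on more than the total, so the set does not correspond to an OUTL.

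The closest guarantee for resampling is the U-risk control of Angelopoulos et al. (2022, Section 4.5). It implies that the without-replacement quantile has a CSL of at least $\tau\binom nm/\binom{n+m}m\ge\tau-\tau m^2/n$. Raising the nominal level accordingly gives a conservative rule. The adjustment is small relative to the sampling error, of order $\sqrt{m/n}$, only if $m^3=o(n)$. We know of no earlier rule for $m\ge2$ that is both exact and as precise as bootstrapping.

### 1.3 Findings

1. For i.i.d. demand, fixed $m\ge2$ and $0.8<\tau<1$, the worst-case shortfall without replacement is found to first order. The worst case with replacement is strictly larger (Proposition 1).
2. A finite-sample lower bound is proved for the variance of the realized service level. It holds for every exact rule at every continuous distribution (Proposition 2).
3. A new randomized rule is constructed. It is exact for continuous or integer-valued i.i.d. demand under the same condition on the history as the block rule (Proposition 3).
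4. For continuous i.i.d. demand, this rule attains the lower bound whenever $m/n\to0$. No moment or density assumptions are needed (Proposition 4 and its corollary).

## 2 Service Level Achieved by Resampling (With and Without Replacement)

This section fixes the notation and quantifies the service that bootstrapping can lose.

### 2.1 Assumptions and Notations

The history $d_1,\dots,d_n$ and the future demands $d_{n+1},\dots,d_{n+m}$ are non-negative and i.i.d. with CDF $F$, where $n\ge m\ge2$. We write:

| Symbol | Meaning |
|---|---|
| $\tau$ | target CSL, $0<\tau<1$ |
| $\varepsilon$ | the ratio $m/n$ |
| $D$ | lead-time demand $d_{n+1}+\dots+d_{n+m}$ |
| $F_k$ | CDF of the total of $k$ demands |
| $t_B$ | total demand over a set $B$ of $m$ periods |
| $\widehat F_X(y)$ | proportion of the $m$-subsets $B$ of a data set $X$ with $t_B\le y$ |
| $q(X)$ | $\min\{y:\widehat F_X(y)\ge\tau\}$ |
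| $\widehat F^{\rm NR},\widehat F^{\rm R}$ | estimates of $F_m$ from the whole history, without and with replacement |

Resampling estimates are averages over all possible resamples.

A *rule* returns a real OUTL $S$ from the history and independent random numbers. Its *realized service level* is $Z=F_m(S)$, and its CSL is $\mathbb P(D\le S)=\mathbb E Z$. A rule is *exact* if $\mathbb EZ=\tau$ for every continuous $F$.

We use two results of Hoeffding (1948, 1963). Let $\hat p$ be the average of a symmetric indicator with mean $p$ over all $m$-subsets of $N$ i.i.d. observations. Then

$$\operatorname{Var}\hat p=\sum_{j=1}^m W_j\frac{\binom mj}{\binom Nj},\qquad \mathbb P(|\hat p-p|\ge x)\le2e^{-2\lfloor N/m\rfloor x^2}.\tag{1}$$

Here $W_j$ is the variance of the indicator's orthogonal component of order $j$, and $\sum_jW_j=p(1-p)$. Consequently,

$$\operatorname{Var}\hat p\le \frac{pm}{N},\qquad 0\le\operatorname{Var}\hat p-\frac{W_1m}{N}\le\Big(\frac mN\Big)^2.\tag{2}$$

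We also use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality: the uniform error of an empirical CDF from $N$ observations exceeds $x$ with probability at most $2e^{-2Nx^2}$ (Massart (1990)).

### 2.2 Magnitude of the Shortfall

Let $\Gamma_n^{\rm NR}$ be the supremum over $F$ of $\tau-\mathrm{CSL}$ when the OUTL is $\min\{y:\widehat F^{\rm NR}(y)\ge\tau\}$. Define $\Gamma_n^{\rm R}$ likewise.

**Proposition 1.** *For fixed $m\ge2$ and $0.8<\tau<1$,*

$$\lim_{n\to\infty}n\Gamma^{\rm NR}_n=c_m:=m\big(m\tau-\tau^{1-1/m}\big),$$

$$\liminf_{n\to\infty}n\Gamma^{\rm R}_n\ge c_m+\binom m2\big(\tau^{1-1/m}-\tau\big).$$

*Both statements also hold if the suprema are restricted to integer-valued demand.*

The proof is in Appendix A. For a 95% target, $c_m$ is 1.85, 11.35 and 28.45 at lead times of 2, 4 and 6 periods. Thus an unbiased CDF estimate can lose service at a rate that is quadratic in the lead time.

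## 3 Variance of the Realized Service Level for Exact Rules

This section recalls the known exact rule and bounds the precision of all exact rules.

### 3.1 Non-Overlapping Blocks

Form $J=\lfloor n/m\rfloor$ disjoint blocks of $m$ periods. Let $r$ be $\tau(J+1)$ rounded randomly to an adjacent integer, so that $\mathbb Er=\tau(J+1)$. The *block rule* returns the $r$th smallest block total. It is defined when

$$\lfloor n/m\rfloor\ge\max\{\tau/(1-\tau),\,(1-\tau)/\tau\}.\tag{3}$$

For continuous $F$, the rank of $D$ among the $J+1$ totals is uniform, so the rule is exact. Given $r$, the variable $Z$ has a beta distribution, which gives $\operatorname{Var}Z=\varepsilon\,\tau(1-\tau)+O(\varepsilon^2)$.

### 3.2 A Lower Bound for All Exact Rules

For continuous $F$, choose $y_0$ with $F_m(y_0)=\tau$ and put

$$W(F)=m\operatorname{Var}F_{m-1}(y_0-d_1).$$

This is $W_1$ for the indicator of $\{D\le y_0\}$, so $W(F)\le\tau(1-\tau)$. By (2),

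$$\operatorname{Var}\widehat F^{\rm NR}(y_0)=\varepsilon W(F)+O(\varepsilon^2).$$

Hence $\varepsilon W(F)$ is the leading term of the variance in Proposition 3 of Boylan and Babai (2022).

**Proposition 2.** *For every exact rule and every continuous $F$,*

$$\operatorname{Var}Z\ge\varepsilon\big(W(F)-\varepsilon^{1/4}\big).$$

*Moreover, $W(F)\ge\tau^3(1-\tau)^3/96$ for every continuous $F$ and every $m$.*

The proof is in Appendix B. The bound holds at each $F$ separately, so even an exact rule designed for one particular distribution cannot beat it.

## 4 An Exact Rule Attaining the Lower Bound

The construction starts from an exact block rule. It then moves almost all of that rule's probability onto bootstrap quantiles, by transfers whose effects on service cancel.

### 4.1 Construction

Put

$$J_0=\lceil(n/m)^{9/10}\rceil,\qquad J=\lfloor n/m\rfloor-J_0,\qquad s=J^{-4/9},\qquad\delta=14J^{-2/9}.$$

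If $J<1$, or $\delta\ge1$, or $2s\ge\min(\tau,1-\tau)$, use the block rule. This happens only when $n/m$ is below a bound depending on $\tau$. Otherwise proceed as follows.

**Step 1 (window).** Form $J_0$ pilot blocks from the first $mJ_0$ observations. Let $a$ and $b$ be the sample quantiles of their totals at levels $\tau-s$ and $\tau+s$. Call a total *central* if it lies in $(a,b]$. Let $H$ consist of the next $mJ$ observations.

**Step 2 (rounded block rule).** Split $H$ uniformly at random into $J$ blocks, and draw $r$ as in Section 3.1 with this value of $J$. Let $K_a$ and $K_b$ count the block totals that are at most $a$ and at most $b$. Put

$$U=K_b+1-r,\qquad V=r-K_a.$$

Take the $r$th smallest block total. It is central precisely when $U,V\ge1$. In that case, round it to $a$ with probability $U/(U+V)$ and to $b$ otherwise. Let $\nu_0$ be the distribution of the result given the history, averaged over the split, $r$ and the rounding.

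**Step 3 (transfers).** For a data set $Q$ of $m(J-1)$ observations, define

$$u(Q)=\widehat F_Q(b)-\tau,\qquad v(Q)=\tau-\widehat F_Q(a).$$

Suppose that the blocks in Step 2 were a random split of $Q$ together with one further central block. Let $\pi_a(Q)$ and $\pi_b(Q)$ be the probabilities of rounding to $a$ and to $b$. They do not depend on the contents of the further block.

Call $Q$ *regular* if $u(Q),v(Q)\ge s/2$ and $\pi_a(Q),\pi_b(Q)\ge1/4$. For regular $Q$, the quantile $q(Q)$ is central, and we set

$$\gamma(Q)=(1-\delta)\min\Big\{\frac{\pi_a(Q)}{u(Q)},\frac{\pi_b(Q)}{v(Q)}\Big\}.$$

For all other $Q$, set $\gamma(Q)=0$.

Now modify $\nu_0$. For every $m$-subset $B$ of $H$ with a central total, put $Q=H\setminus B$ and move mass $\gamma(Q)/\binom{mJ}m$ to the point $q(Q)$. Take this mass from $a$ if $t_B>q(Q)$, and from $b$ otherwise. The OUTL $S^*$ is drawn from the resulting measure $\nu$.

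### 4.2 Exactness

The transfer associated with $B$ changes the probability of covering $D$ by

$$\binom{mJ}m^{-1}\gamma(Q)\,\mathbb 1\{D\text{ and }t_B\text{ are central}\}\,\big(\mathbb 1\{D\le q(Q)\}-\mathbb 1\{t_B\le q(Q)\}\big).\tag{4}$$

This expression changes sign when $B$ is swapped with the future periods, so it has mean zero. The use of antisymmetry is borrowed from Stein's (1986) method of exchangeable pairs. The main difficulty is to show that the transfers never remove more mass from $a$ or $b$ than is there, however unusual the history.

**Proposition 3.** *Assume (3). For every continuous $F$, the rule is almost surely well defined (that is, $\nu$ is a probability measure whenever Steps 1–3 are used), and*

$$\mathbb P(D\le S^*)=\tau.$$

The proof is in Appendix C.

For integer-valued demand, add independent uniform noise on $(0,1/m)$ to each observation and compute $S^*$. Draw an independent total $E$ of $m$ further noise terms, and use the OUTL $\lfloor S^*-E\rfloor$. This covers $D$ if and only if $D+E\le S^*$, so its CSL is again exactly $\tau$. The level can equal $-1$; replacing that value by zero can only increase service.

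### 4.3 Variance

**Proposition 4.** *There is a constant $C$, depending only on $\tau$, such that for all $n,m$ satisfying (3) and every continuous $F$,*

$$\operatorname{Var}F_m(S^*)\le\varepsilon\big(W(F)+C\varepsilon^{1/10}\big).$$

The proof is in Appendix D. Combining it with both parts of Proposition 2 gives the main conclusion.

**Corollary.** *Fix $\tau$. As $m/n\to0$, uniformly over $m$ and continuous $F$,*

$$\frac{\operatorname{Var}F_m(S^*)}{\inf_{\text{exact rules}}\operatorname{Var}Z}=1+O\big((m/n)^{1/10}\big).$$

### 4.4 New Rule vs. Non-Overlapping Blocks

To first order, the block rule needs $\tau(1-\tau)/W(F)$ times as much history as $S^*$ to reach the same variance.

For illustration, consider the normal model of demand; the proofs do not use non-negativity. Here $W(F)$ is $m$ times the covariance of the indicators that two standard normal variables, with correlation $1/m$, lie below their $\tau$-quantile $z_\tau$. As $m\to\infty$, it tends to the square of the normal density at $z_\tau$. Table 1 gives the resulting ratios.

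Table 1: Limiting variance of the block rule relative to $S^*$ (normal demand, $m\to\infty$, $m/n\to0$)

| Target CSL | 90% | 95% | 99% |
|---|---|---|---|
| Variance ratio | 2.9 | 4.5 | 13.9 |

## 5 Conclusions

Removing the bias of the CDF estimate does not remove the bias of the service level. For a fixed lead time and a target above 80%, we have found the worst-case loss without replacement to first order. That loss can be eliminated completely by a randomized rule. For continuous i.i.d. demand and $m/n\to0$, elimination costs nothing in first-order precision, and no exact rule can be more precise to that order.

The construction is an existence result and is not a recommendation for short histories. With our unoptimized constants, it departs from the block rule only when $J$ exceeds about $1.4\times10^5$, and its definition involves all subsets of the data. The best exact rule for moderate $n/m$, and its efficient computation, remain open.

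## Appendix A: Proof of Proposition 1 - Worst-case shortfall of resampling

**Lemma.** *Let $\beta=\mathbb P(D<t)\ge0.8$ and $y_1+\dots+y_m=(m-1)t$. Then $\sum_kF_{m-1}(y_k-)\ge\beta^{1-1/m}$.*

*Proof.* Order the $y_k$ decreasingly and put $p_k=F_{m-1}(y_k-)$. We may assume $\sum_kp_k<1$. Let $Y_i=D-d_{n+i}$. On $\{D<t\}$ we have $\sum_iY_i<\sum_iy_i$, so $Y_i<y_i$ for some $i$.

Increasing events of independent variables are positively correlated (Harris (1960)). Hence $1-\beta\ge\prod_i(1-p_i)$. If $p_1\le5/8$, concavity of $\log(1-x)$ makes this product at least $(3/8)^{8/5}>0.2$, a contradiction. So $p_1>5/8$.

Let $N_k=\#\{i:Y_i<y_k\}$ and $\rho=m/(m-1)$. On $\{D<t\}$, the $k$th largest $Y_i$ is below $y_k$ for some $k$, and then $N_1\ge\dots\ge N_k\ge m-k+1$. Since $(k-1)(m-k+1)\ge m-1$ for $2\le k\le m$, one of the decreasing events

$$A=\{N_1=m\},\qquad A'=\{N_2+\dots+N_m\ge m-1\}$$

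must occur.

The Loomis–Whitney inequality for product measures (Finner (1992)) states that $\mathbb P(\bigcap_iA_i)^{m-1}\le\prod_i\mathbb P(A_i)$ if each $A_i$ does not depend on coordinate $i$. Thus $\mathbb P(A)\le p_1^\rho$. Markov's inequality gives $\mathbb P(A')\le\rho p'$, where $p'=p_2+\dots+p_m$. Also $p_1^\rho+p_1^{\rho-1}\ge p_1^2+p_1>1$. Using Harris's inequality again, and then convexity,

$$\beta\le\mathbb P(A)+(1-\mathbb P(A))\mathbb P(A')\le p_1^\rho+(1-p_1^\rho)\mathbb P(A')\le p_1^\rho+\rho p_1^{\rho-1}p'\le(p_1+p')^\rho.\qquad\square$$

**Expansions.** Let $\widehat F^{\rm P}$ be the without-replacement estimate from the pooled $n+m$ demands. Given the unordered pool, $D$ has CDF $\widehat F^{\rm P}$. Therefore, for $0<x<1$,

$$\mathbb P(\widehat F^{\rm P}(D-)\ge x)\le1-x\le\mathbb P(\widehat F^{\rm P}(D)\ge x).\tag{5}$$

We work on the event that the empirical CDF of the history is uniformly within $n^{-1/4}$ of $F$. By DKW, its complement has probability $o(1/n)$. On this event, the resampled CDF of any fixed weighted total is within $O(n^{-1/4})$ of its population version. To see this, replace the summands one at a time, and note that repeated indices have probability $O(1/n)$.

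A random $m$-subset of the pool contains a given future period, and no other, with probability $m/n+O(n^{-2})$. It contains two or more future periods with probability $O(n^{-2})$. Hence

$$\widehat F^{\rm NR}(y)-\widehat F^{\rm P}(y)=\frac mn\Big[mF_m(y)-\sum_{i=1}^mF_{m-1}(y-d_{n+i})\Big]+O(n^{-5/4}).\tag{6}$$

Similarly, separating the resamples with exactly one repeated pair of indices gives

$$\widehat F^{\rm R}(y)-\widehat F^{\rm NR}(y)=\frac1n\binom m2[G(y)-F_m(y)]+O(n^{-5/4}),\tag{7}$$

where $G$ is the CDF of $2d_1+d_2+\dots+d_{m-1}$. Both expansions are uniform in $y$ and $F$, so they also hold for left limits.

**Upper bound.** A stockout occurs if and only if $\widehat F^{\rm NR}(D-)\ge\tau$. Suppose this happens while $\widehat F^{\rm P}(D-)<\tau$. Then $F_m(D-)=\tau+O(n^{-1/4})$. Applying the lemma with $t=D$ and $y_i=D-d_{n+i}$ in (6) gives

$$\widehat F^{\rm P}(D-)\ge\tau-c_m/n-O(n^{-5/4}).$$

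This inequality therefore holds at every stockout. By (5), $\Gamma_n^{\rm NR}\le c_m/n+o(1/n)$.

**Lower bounds.** We may allow negative demands, since adding a constant to every demand does not affect stockouts. Let $I=(1/(2m),1/m]$. Let a demand take the values

$$0,\qquad m^2,\qquad 1,\qquad \omega-(m-1)$$

with probabilities $1-p-2\eta$, $p$, $\eta$ and $\eta$, where $\omega$ is uniform on $I$.

Almost surely, $D\in I$ precisely when the lead time contains one negative demand and $m-1$ ones. So $F_m$ is continuous and strictly increasing on $I$. For small $\eta>0$, choose $p$ by continuity so that $F_m=\tau$ at the midpoint of $I$.

As $\eta\to0$ we have $(1-p)^m\to\tau$, and the following limits hold uniformly on $\{D\in I\}$:

- $F_m(D)\to\tau$ and $G(D)\to\tau^{1-1/m}$;
- the term of the sum in (6) belonging to the negative demand, $F_{m-1}(m-1)$, tends to $\tau^{1-1/m}$;
- the other terms, each equal to $F_{m-1}(D-1)$, tend to zero.

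Let $\widehat F$ be either estimate, and let $c>0$ be smaller than the constant claimed for it. Fix $\eta$ small and take $n$ large. By (6) and (7), $\widehat F(D)\ge\widehat F^{\rm P}(D)+c/n$ whenever $D\in I$.

Now suppose $\widehat F^{\rm P}(D)\ge\tau-c/n$. Then $D\le1/(2m)$ is impossible, because $F_m(1/(2m))<\tau$. If $D>1/m$, there is a stockout, because $F_m(1/m)>\tau$. If $D\in I$, then almost surely $\widehat F(D-)=\widehat F(D)\ge\tau$, which is again a stockout. By (5), the shortfall is at least $c/n-o(1/n)$.

Finally, the OUTL is continuous in the data, and a stockout is a strict inequality. For each $n$, rounding demand to a fine grid therefore loses arbitrarily little stockout probability. Rescaling the grid gives integer demand. $\square$

## Appendix B: Proof of Proposition 2 - Lower bound for exact rules

Write $W=W(F)$ and $h(x)=F_{m-1}(y_0-x)-\tau$. Then $\mathbb Eh(d_1)=0$ and $m\,\mathbb Eh(d_1)^2=W$.

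**Lower bound on $W$.** We adapt the use of Khintchine's inequality for threshold functions in Gotsman and Linial (1994). Put $\kappa=\tau(1-\tau)$.

Take $m$ independent pairs $(x_i,x_i')$ of independent demands, and let $w_i=|x_i-x_i'|/2>0$. Independent random signs $\sigma_i$ select the larger or smaller member of each pair. Let $f$ indicate that the selected total exceeds $y_0$.

Given the pairs, $f=\mathbb 1\{T>\theta\}$ for some $\theta$, where $T=\sum_i\sigma_iw_i$. Let $\bar f=\mathbb E_\sigma f$ and $f_i=\mathbb E_\sigma(f\sigma_i)\ge0$. Two independent selections agree in each coordinate with probability $1/2$, so $\operatorname{Var}\bar f=\sum_j2^{-j}W_j\le\kappa/2$. Hence $\mathbb E\bar f(1-\bar f)\ge\kappa/2$.

Symmetry and Khintchine's inequality give $\mathbb E_\sigma|T-\theta|\ge\mathbb E_\sigma|T|\ge\|w\|_2/\sqrt3$. Therefore

$$\sum_if_iw_i=(1-\bar f)\,\mathbb E_\sigma(T-\theta)_++\bar f\,\mathbb E_\sigma(\theta-T)_+\ge\bar f(1-\bar f)\|w\|_2/\sqrt3.\tag{8}$$

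Let $\Lambda=4/\kappa$. If $m\le\Lambda$, put $\ell=0$ and $g_i=1$. Otherwise put $g_i=\min(w_i/\ell,1)$, choosing $\ell>0$ so that $m\,\mathbb Eg_1^2=\Lambda$. In the second case, Chebyshev's inequality gives

$$\mathbb P(\|w\|_2<\ell)\le\mathbb P\Big(\sum_ig_i^2<1\Big)\le\frac{\Lambda}{(\Lambda-1)^2}\le\kappa.$$

In both cases, $g_i\ge w_i/\|w\|_2$ whenever $\|w\|_2\ge\ell$. Since $\bar f(1-\bar f)\le1/4$, it follows from (8) that $\mathbb E\sum_if_ig_i\ge\kappa/(4\sqrt3)$.

On the other hand, $\mathbb E(f_i\mid x_i,x_i')=|h(x_i)-h(x_i')|/2$. The Cauchy–Schwarz inequality then gives $\mathbb E\sum_if_ig_i\le\sqrt{W\Lambda/2}$. Hence $W\ge\kappa^3/96$.

**Lower bound on the variance.** This is a Cramér–Rao argument. For $|\theta|<1$, the law $(1+\theta h)\,dF$ is a continuous distribution. Exactness gives

$$\mathbb E\Big[\mathbb 1\{D\le S\}\prod_{i=1}^{n+m}(1+\theta h(d_i))\Big]=\tau.$$

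Let $L_0=\sum_{i\le n}h(d_i)$ and $L_1=\sum_{i>n}h(d_i)$, which have variances $W/\varepsilon$ and $W$. The coefficient of $\theta$ must vanish, and $\mathbb E[\mathbb 1\{D\le y_0\}L_1]=W$. Thus

$$W=-\mathbb E[(Z-\tau)L_0]-\mathbb E\big[(\mathbb 1\{D\le S\}-\mathbb 1\{D\le y_0\})L_1\big].$$

Let $z^2=\operatorname{Var}Z$, with $z\ge0$. The two indicators differ with probability $\mathbb E|Z-\tau|\le z$. By Cauchy–Schwarz,

$$\sqrt W\le z/\sqrt\varepsilon+\sqrt z.$$

If $z^2\ge\varepsilon W$, there is nothing to prove. Otherwise $z/\sqrt\varepsilon\ge\sqrt W-(\varepsilon W)^{1/4}$. As $W\le1/4$, this gives

$$z^2/\varepsilon\ge W-2W^{3/4}\varepsilon^{1/4}\ge W-\varepsilon^{1/4}.\qquad\square$$

## Appendix C: Proof of Proposition 3 - Exactness of the new rule

Only Steps 1–3 need consideration. Almost surely, different $m$-subsets have different totals, and we assume this throughout.

**Step 2 is exact.** Condition on the pilot blocks. Rank $D$ and the $J$ block totals increasingly, except that the central totals are put in random order among themselves. The rank of $D$ is uniform, so it is at most $r$ with probability $\tau$.

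If $D$ is not central, its rank is at most $r$ exactly when Step 2 covers it, because rounding has no effect on that comparison. If $D$ is central, its rank is uniform on $K_a+1,\dots,K_b+1$. It is then at most $r$ with probability $0$ if $V\le0$, with probability $1$ if $U\le0$, and with probability $V/(U+V)$ otherwise. These are also the probabilities that Step 2 covers $D$. Hence $\mathbb E\,\nu_0([D,\infty))=\tau$.

**Step 3 preserves the CSL.** Fix $B$. Swapping its demands with the future demands preserves the joint distribution and leaves $a$, $b$ and $Q$ unchanged. It reverses the sign of the bounded quantity (4). So $\mathbb E\,\nu([D,\infty))=\tau$.

The transfers preserve total mass. It remains to prove that $\nu\ge0$.

**A mixing estimate.** Fix the history. From now on, probabilities refer only to random subsets and splits of $H$. Let $(B,B')$ be a uniformly random pair of disjoint $m$-subsets of $H$, and let $Q=H\setminus B$.

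The graph joining disjoint $m$-subsets of an $N$-set has eigenvalues $(-1)^j\binom{N-m-j}{m-j}$ for $0\le j\le m$, where $j=0$ corresponds to the constants (Lovász (1979)). For $N=mJ$, every other eigenvalue is at most $1/(J-1)$ times the degree in absolute value. Thus, for any function $\varphi$,

$$\operatorname{Var}\mathbb E[\varphi(B')\mid B]\le\frac{\operatorname{Var}\varphi(B)}{(J-1)^2},\qquad|\operatorname{Cov}(\varphi(B),\varphi(B'))|\le\frac{\operatorname{Var}\varphi(B)}{J-1}.\tag{9}$$

**The mass requested from $a$.** Let $\varphi(B)=1/u(Q)$ if $Q$ is regular and $q(Q)<t_B\le b$, and let $\varphi(B)=0$ otherwise. Then $0\le\varphi\le2/s$. We claim that

$$\mathbb E\varphi\le1+10J^{-2/9}.\tag{10}$$

Put $\zeta=J^{-2/3}$. The jumps of $\widehat F_H$ are at most $1/J\le\zeta$, so there are points $y_-$ and $y_+$ with

$$\tau-2\zeta\le\widehat F_H(y_-)<\tau-\zeta,\qquad\tau+\zeta\le\widehat F_H(y_+)\le\tau+2\zeta.$$

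Call $B$ *typical* if $|\widehat F_Q-\widehat F_H|\le\zeta$ at each of $a$, $b$, $y_-$ and $y_+$. Since $\widehat F_Q(y)=\mathbb P(t_{B'}\le y\mid B)$, Chebyshev's inequality and (9) show that $B$ is atypical with probability at most $1/((J-1)^2\zeta^2)\le2\zeta$. Atypical sets therefore contribute at most $4\zeta/s$ to $\mathbb E\varphi$.

For typical $B$ we have $y_-<q(Q)\le y_+$. Suppose some typical set has $\varphi(B)>0$, and let $u_*\ge s/2$ be the smallest $u(Q)$ among such sets. All of them have $t_B\in(y_-,b]$, an event of probability at most

$$\widehat F_H(b)-\tau+2\zeta\le u_*+3\zeta.$$

They contribute at most $(u_*+3\zeta)/u_*\le1+6\zeta/s$. As $\zeta/s=J^{-2/9}$, this proves (10).

**The mass available at $a$.** Let $B_1,\dots,B_J$ be the random split in Step 2. Let $p_a$ be the probability of rounding to $a$, given the split. Put

$$\Phi=\frac1J\sum_{j=1}^J\varphi(B_j),\qquad X=\mathbb E(\Phi p_a),\qquad Y=\mathbb Ep_a.$$

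Whenever $\varphi(B_j)>0$, the block $B_j$ is central. Conditioning on it gives

$$X=\mathbb E[\varphi(B)\pi_a(Q)]\ge\tfrac14\mathbb E\varphi.$$

By the definition of $\gamma$, Step 3 removes at most $(1-\delta)X$ from $a$, whereas $\nu_0(\{a\})\ge Y$. It suffices to show that $(1-\delta)X\le Y$, and we may assume $X>Y$.

By (9),

$$\operatorname{Var}\Phi\le\frac{2\,\mathbb E\varphi^2}{J}\le\frac{4\,\mathbb E\varphi}{Js}\le\frac{16X}{Js}.$$

Also $\operatorname{Var}p_a\le Y<X$. Using (10),

$$X=Y\,\mathbb E\varphi+\operatorname{Cov}(\Phi,p_a)\le Y+10J^{-2/9}X+4(Js)^{-1/2}X\le Y+\delta X,$$

as required.

**The point $b$.** Take $\varphi(B)=1/v(Q)$ if $Q$ is regular and $a<t_B\le q(Q)$, and zero otherwise. Typical sets with $\varphi(B)>0$ have $t_B\in(a,y_+]$. This event has probability at most $\tau+2\zeta-\widehat F_H(a)\le v_*+3\zeta$, where $v_*$ is their smallest $v(Q)$. So (10) holds again, and the preceding argument applies with $b$ in place of $a$. Hence $\nu\ge0$. $\square$

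## Appendix D: Proof of Proposition 4 - Variance of the new rule

All implied constants depend only on $\tau$. By enlarging $C$, we may assume that $n/m$ is large. Call a quantity *negligible* if it is $O(J^{-k})$ for every $k$. By Proposition 3, the variance in question equals $\mathbb E\int(F_m-\tau)^2\,d\nu$.

**The window.** Since $J_0s^2\ge J^{1/90}$, DKW shows that, outside an event of negligible probability,

$$|F_m(a)-(\tau-s)|\le s/8,\qquad|F_m(b)-(\tau+s)|\le s/8.$$

Condition on pilot blocks with this property. Then $|F_m-\tau|\le2s$ on $[a,b]$, and $\mu:=F_m(b)-F_m(a)$ lies in $[7s/4,9s/4]$.

**Almost all mass is transferred.** For fixed $B$, the set $Q=H\setminus B$ is an i.i.d. sample independent of $t_B$. So the expected mass transferred is $\mathbb E[\mu\gamma(Q)]$. We show that

$$\mathbb E|\mu\gamma(Q)-1|=O(\delta).\tag{11}$$

Consider the experiment defining $\pi_a(Q)$. Unconditionally on $Q$, the totals of its $J-1$ blocks are i.i.d. Therefore $U+V-2$ is binomial with parameters $J-1$ and $\mu$. Since $Js^2=J^{1/9}$, Hoeffding's inequality shows that $U,V\ge1$ except with negligible probability. When $U,V\ge1$,

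$$\Big|\frac U{U+V}-\frac U{J\mu}\Big|\le\frac{|U+V-J\mu|}{J\mu}.$$

The right side has mean $O((Js)^{-1/2})=O(\delta)$. The exceptional event contributes negligibly, because $|U|\le J$.

Moreover, $\mathbb E(U\mid Q)=Ju(Q)+O(1)$ and $\mathbb E(V\mid Q)=Jv(Q)+O(1)$. Taking conditional expectations given $Q$, and treating $b$ in the same way, we obtain

$$\mathbb E|\pi_a-u/\mu|+\mathbb E|\pi_b-v/\mu|=O(\delta).\tag{12}$$

By (1), $u,v\ge3s/4$ except with negligible probability, and then $u/\mu,v/\mu\ge1/3$. Markov's inequality and (12) show that $Q$ is regular with probability $1-O(\delta)$. For regular $Q$, both $\mu/u$ and $\mu/v$ are at most $9/2$. Thus (12) implies (11).

**The mass left behind.** By Appendix C, what remains of $\nu_0$ is a non-negative measure. By (11), its expected mass is $O(\delta)$. Its expected mass outside $[a,b]$ is negligible, by Hoeffding's inequality for $K_a$ and $K_b$. It therefore contributes $O(\delta s^2)=O(J^{-10/9})$ to the variance.

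**The mass transferred.** Put $\Delta=F_m(q(Q))-\tau$. If $\gamma(Q)>0$, then $q(Q)$ is central, so $|\Delta|\le2s$. By (11), the transferred mass contributes

$$\mathbb E[\mu\gamma(Q)\Delta^2]\le\mathbb E\min(\Delta^2,4s^2)+O(\delta s^2).$$

We bound the first term by linearizing the quantile, in the manner of Bahadur (1966). Let $\xi=\widehat F_Q(y_0)-\tau$. For $0<|x|\le2s$, choose $y_x$ with $F_m(y_x)=\tau+x$, and write

$$\widehat F_Q(y_x)=\tau+x+\xi+R_x.$$

By (2),

$$\mathbb ER_x^2\le\frac{|x|}{J-1},\qquad\mathbb E\xi^2\le\frac{W(F)}{J-1}+\frac1{(J-1)^2}.$$

For $x>0$, the event $\Delta>x$ implies $\widehat F_Q(y_x)<\tau$, and the event $\Delta<-x$ implies $\widehat F_Q(y_{-x})\ge\tau$. With $\lambda=s^{1/3}$, Chebyshev's inequality gives

$$\mathbb P(|\Delta|>x)\le\mathbb P\big(|\xi|\ge(1-\lambda)x\big)+\frac2{(J-1)\lambda^2x}.$$

Multiplying by $2x$ and integrating over $(0,2s)$ yields

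$$\mathbb E\min(\Delta^2,4s^2)\le\frac{\mathbb E\xi^2}{(1-\lambda)^2}+\frac{8s}{(J-1)\lambda^2}\le\frac{W(F)+O(J^{-4/27})}{J-1}.$$

Finally, $1/(J-1)=\varepsilon(1+O(\varepsilon^{1/10}))$. Adding the contributions proves the proposition. $\square$
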